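# AN ALGEBRAIC CRITERION FOR FINITE-DIFFERENCE COMPUTATION OF LEAST-SQUARE ESTIMATORS WITH MAX-TYPE PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized least-square problems of full rank are considered, with a penalty that is a maximum of finitely many continuously differentiable convex functions. The gradient is replaced by a fixed linear finite-difference formula. It is shown that some formula recovers the estimator for all data, as the difference step tends to zero, if and only if the penalty has finitely many kink directions and these have algebraic coordinates after a linear change of variables. The degree of the number field involved gives a lower bound for the number of nodes, which is attained for regular polygonal norms of prime order. For the $L_\infty$ penalty a suitable formula exists, but centered differences fail with three or more regressors.

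*2020 Mathematics Subject Classification.* 62J07, 65D25, 90C56, 46B04.

*Key words and phrases.* least square method, regularization, finite differences, subgradients, algebraic numbers.

## 1. Introduction

A regularized regression estimator is defined as a minimizer, but it is known to the user only through an algorithm. The simplest algorithms treat the objective as a black box and approximate its gradient by finite differences, as in the method of Kiefer and Wolfowitz [11]. Dimovski and Stojkovska [4] computed their Maximum Absolute Shrinkage Operator (MASO), the least-square estimator with an $L_\infty$ penalty, in this way. They used centered differences with step $10^{-5}$.

This is harmless for Ridge and LASSO, whose penalties are separable. The MASO penalty is not separable, and its purpose is to place the solution on a kink. We show that centered differences then lead to a different estimator, however small the step is. So it is natural to ask: *for which penalties is there any fixed finite-difference formula that computes the right estimator?*

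Several approaches to nonsmooth differencing are known. Khan and Yuan [9] proved that centered differences of directional derivatives give a subgradient for functions of two variables, and that this fails for three. Their differences are taken exactly at the point of interest, while an iterate lies only near a kink. Mollifier methods [5] use the gradient of an averaged function, which requires integration or random sampling. Discrete gradient methods [1] move the nodes during the computation. None of these answers the question above.

We answer it for designs of full rank and penalties that are maxima of finitely many continuously differentiable convex functions. A formula exists exactly when the edges of the subdifferentials have finitely many directions, and these directions are algebraic after a linear change of variables (Theorem 3). For example, with $p\ge3$ regressors and $1<\kappa<p$, the norm $\max\{\|\beta\|_\infty,\|\beta\|_1/\kappa\}$ has a formula if and only if $\kappa$ is an algebraic number. The number of nodes is then greater than three times the degree of $\kappa$.

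The closest earlier work is in Banach space theory. Godefroy and Kalton [7] proved that every separable Banach space lifts isometrically to its Lipschitz-free space. Khan, Mim and Ostrovskii [10] asked whether $\ell_\infty^p$, $p\ge5$, embeds isometrically in the Lipschitz-free space of a finite metric space, and Haller [8] recently gave a general construction. We claim no priority for that case. Our criterion determines all finite-dimensional spaces for which the lifting of [7] can be finitely supported.

The construction uses the derivative identity for box splines [2], and the obstruction uses the spanning-tree normalization of [3]. Transcendental cross-ratios appear as an obstruction of a similar kind in the X-ray problem for convex bodies [6].

The paper is organized as follows. Section 2 defines valid difference formulas. Section 3 treats centered differences, proves the criterion and applies it to liftings. Examples are worked out in Section 4, and Section 5 contains conclusions.

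## 2. Preliminaries

Let $X$ be an $n\times p$ matrix of rank $p\ge2$, let $y\in\mathbb R^n$ and $\lambda>0$. We consider

$$\hat\beta(y)=\arg\min_{\beta\in\mathbb R^p}F_y(\beta),\qquad F_y(\beta)=\|y-X\beta\|_2^2+\lambda P(\beta).\tag{1}$$

**Assumption 1.** *The penalty is $P=\max_{1\le j\le J}f_j$, where the functions $f_j:\mathbb R^p\to\mathbb R$ are convex and continuously differentiable.*

This covers Ridge, LASSO, Elastic Net, MASO, MASO-Ridge and every polyhedral norm. We use standard facts about subdifferentials from [12]. The minimizer in (1) is unique, and it is characterized by $2X^T(y-X\beta)\in\lambda\,\partial P(\beta)$. Each subdifferential is a polytope,

$$\partial P(\beta)=\operatorname{conv}\{\nabla f_j(\beta):f_j(\beta)=P(\beta)\}.$$

A *kink direction* of $P$ is the direction of an edge of one of these polytopes, where a segment counts as its own edge. Directions are nonzero vectors up to nonzero scalar multiples. The kink directions of LASSO are the unit vectors $e_j$, and those of MASO are $e_i\pm e_j$, $i\neq j$.

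A *difference formula* $D$ consists of distinct nodes $u_1,\dots,u_N\in\mathbb R^p$ and weights $w_1,\dots,w_N\in\mathbb R^p$. It acts by

$$D_hf(\beta)=\frac1h\sum_{i=1}^Nf(\beta+hu_i)\,w_i,\qquad h>0,$$

and it must be exact for affine functions:

$$\sum_iw_i=0,\qquad\sum_iw_iu_i^T=I.\tag{2}$$

Nodes and weights may be any real vectors and may be designed for $P$, but they do not depend on $\beta$ or $h$. Centered differences have nodes $\pm e_j$ and weights $\pm e_j/2$.

The stationary points of the iteration $\beta_{k+1}=\beta_k-\alpha_kD_hF_y(\beta_k)$ are the zeros of $D_hF_y$. We call $D$ *valid* for $P$ if

$$h_k\to0,\quad y_k\to y,\quad\beta_k\to\beta,\quad D_{h_k}F_{y_k}(\beta_k)=0\quad\Longrightarrow\quad\beta=\hat\beta(y).$$

**Lemma 1.** *A formula $D$ is valid for a convex penalty $P$ if and only if*

$$h_k\to0,\quad\beta_k\to\beta,\quad D_{h_k}P(\beta_k)\to g\quad\Longrightarrow\quad g\in\partial P(\beta).\tag{3}$$

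*In particular, validity does not depend on $X$ or $\lambda$.*

*Proof.* By (2), with $c=\sum_i\|Xu_i\|_2^2w_i$,

$$D_hF_y(\beta)=2X^T(X\beta-y)+hc+\lambda D_hP(\beta).\tag{4}$$

Along a convergent sequence of stationary points, $\lambda D_{h_k}P(\beta_k)\to2X^T(y-X\beta)$. So (3) implies validity.

Conversely, take sequences as in (3) and put

$$y_k=X\beta_k+\tfrac12X(X^TX)^{-1}\big(h_kc+\lambda D_{h_k}P(\beta_k)\big).$$

Then $\beta_k$ is stationary, and $y_k\to y$ with $2X^T(y-X\beta)=\lambda g$. Validity gives $\beta=\hat\beta(y)$, hence $g\in\partial P(\beta)$. □

Validity is also enough for convergence of the iteration.

**Proposition 1.** *Let $D$ be valid for a convex penalty $P$. Let $h_k\to0$, $0<\alpha_k\to0$ and $\sum\alpha_k=\infty$. Then every bounded sequence satisfying $\beta_{k+1}=\beta_k-\alpha_kD_{h_k}F_y(\beta_k)$ converges to $\hat\beta=\hat\beta(y)$.*

*Proof.* The vectors $G_k=D_{h_k}F_y(\beta_k)$ are bounded, because $F_y$ is locally Lipschitz. Let $\mu$ be the least eigenvalue of $X^TX$. By (3) and (4), every limit point $(\beta,G)$ of $(\beta_k,G_k)$ has $G\in\partial F_y(\beta)$. Hence $G\cdot(\beta-\hat\beta)\ge2\mu\|\beta-\hat\beta\|_2^2$.

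Fix $\varepsilon>0$. For all large $k$ with $\|\beta_k-\hat\beta\|_2\ge\varepsilon$, it follows that

$$\|\beta_{k+1}-\hat\beta\|_2^2\le\|\beta_k-\hat\beta\|_2^2-\mu\varepsilon^2\alpha_k.$$

So the sequence enters the $\varepsilon$-ball around $\hat\beta$ infinitely often. Its steps tend to zero, and therefore $\limsup\|\beta_k-\hat\beta\|_2\le\varepsilon$. □

## 3. Finite differences in regularized least-square optimization

3.1. **Centered differences and MASO.** For a vector $r$, let $|r|_{(1)}\ge|r|_{(2)}\ge\cdots$ be the ordered absolute values of its coordinates. At a nonzero MASO estimate, the vector $r=2X^T(y-X\beta)$ satisfies $\|r\|_1=\lambda$. Centered differences keep only two terms of this sum.

**Theorem 1.** *Let $P=\|\cdot\|_\infty$ and let $D$ be the centered formula. Suppose that $\beta\ne0$ is a limit of zeros of $D_hF_y$ as $h\to0$, and put $r=2X^T(y-X\beta)$. Then*

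$$|r|_{(1)}+|r|_{(2)}=\lambda,\tag{5}$$

*and $\beta$ is the MASO estimate for the parameter $\lambda'=\|r\|_1\in[\lambda,p\lambda/2]$. If $p\ge3$, there is a nonempty open set of responses $y$ for which $\hat\beta(y)$ is not such a limit.*

*Proof.* Let $x=\beta_h/h$, where $\beta_h$ is a zero, and let $m_j=\max_{i\ne j}|x_i|$. Once $\|x\|_\infty\ge2$, direct evaluation gives

$$\big(D_hP(\beta_h)\big)_j=\operatorname{sgn}(x_j)\,\psi(|x_j|-m_j),\qquad\psi(t)=\tfrac12\big((t+1)_+-(t-1)_+\big).$$

The function $\psi$ is nondecreasing, vanishes for $t\le-1$, and satisfies $\psi(t)+\psi(-t)=1$. With $\Delta=|x|_{(1)}-|x|_{(2)}$, the two largest absolute coordinates of $D_hP(\beta_h)$ are $\psi(\Delta)$ and $\psi(-\Delta)$. Their sum is 1.

By (4), $D_hP(\beta_h)\to r/\lambda$, which proves (5). Also, $r_j$ vanishes unless $|\beta_j|=\|\beta\|_\infty$, and $r_j\beta_j\ge0$. Thus $r\in\|r\|_1\,\partial P(\beta)$, and the bounds for $\lambda'$ follow from (5).

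Finally, consider the responses with

$$X^Ty=tX^TX\mathbf1+\tfrac\lambda2g,\qquad t>0,\quad g_j>0,\quad\textstyle\sum_jg_j=1.$$

They form an open set, since $\mathbf1^TX^TX\mathbf1>0$. For them $\hat\beta(y)=t\mathbf1$ and $r=\lambda g$, so (5) fails when $p\ge3$. □

Note that zeros exist for every $h$, by Brouwer's theorem, and are uniformly bounded. This is because $D_hP$ is continuous with coordinates in $[-1,1]$.

3.2. **Construction of valid formulas.** We call $D$ *monotone along* a vector $s\ne0$ if, for all functions $f$,

$$s\cdot D_1f(x)=\sum_lc_l\,\frac{f(x+v_l+t_ls)-f(x+v_l)}{t_l}.\tag{6}$$

Here the sum is finite, $v_l\in\mathbb R^p$, $t_l>0$, $c_l\ge0$ and $\sum c_l=1$. The property depends only on the direction of $s$. If $(u_i,w_i)$ is monotone along $s$ and $A$ is invertible, then $(Au_i,A^{-T}w_i)$ is monotone along $As$.

**Lemma 2.** *Let $D$ be monotone along every $s\in S$. If $P$ is convex and each $\partial P(\beta)$ is an intersection of half-spaces with normals in $\pm S$, then $D$ is valid for $P$.*

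*Proof.* Take sequences as in (3) and $s\in\pm S$. By (6), $s\cdot D_{h_k}P(\beta_k)$ is an average of difference quotients of $P$ in direction $s$. By convexity, each quotient is at most $s\cdot g'$, where $g'$ is a subgradient at the right endpoint. These endpoints tend to $\beta$. Upper semicontinuity of $\partial P$ gives $s\cdot g\le\max\{s\cdot g':g'\in\partial P(\beta)\}$. Hence $g\in\partial P(\beta)$. □

**Lemma 3.** *For every finite set $S\subset\mathbb R^p$ of nonzero vectors with algebraic coordinates, there is a formula that is monotone along all $s\in S$.*

*Proof.* We may assume that $S$ contains $e_1,\dots,e_p$. Let $\mathbb K=\mathbb Q(\vartheta)\subset\mathbb R$ contain all the coordinates, and let $m$ be the minimal polynomial of $\vartheta$. We first lift the problem to a space in which $\mathbb K^p$ is the set of rational points.

Put $V=\mathbb R[x]/(m)$, and let $\pi:V\to\mathbb R$ be evaluation at $\vartheta$. It maps the dense subset $\mathbb Q[x]/(m)$ bijectively onto $\mathbb K$. Write $\bar a$ for the rational point with $\pi(\bar a)=a$. The element

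$$\eta=\frac{m(x)}{(x-\vartheta)\,m'(\vartheta)}\in V$$

satisfies $\pi(\eta)=1$ and $v\eta=\pi(v)\eta$ for all $v\in V$. Enclose $\eta$ in a simplex with rational vertices, lying in the half-space $\pi>0$. This gives

$$\eta=\sum_j\gamma_j\bar\omega_j,\qquad\gamma_j\ge0,\quad0<\omega_j\in\mathbb K,\quad\sum_j\gamma_j\omega_j=1.$$

Apply $\pi$ and the bar coordinatewise. Define the linear map $\iota:\mathbb R^p\to V^p$ by $\iota(a)=(a_1\eta,\dots,a_p\eta)$. For $s\in S$ we have $s_i\eta=\bar s_i\eta$, so

$$\iota(s)=\sum_j\gamma_j\,\xi_{j,s},\qquad\text{where }\xi_{j,s}=\overline{\omega_js}.\tag{7}$$

The finite set $\Xi$ of all $\xi_{j,s}$ lies in a full-rank lattice $\Lambda$ of rational points of $V^p$.

Choose a smooth, compactly supported $\rho\ge0$ on $V^p$ with $\sum_{z\in\Lambda}\rho(v+z)=1$ for all $v$. To get one, divide a sufficiently wide bump function by its periodization. Define commuting averaging operators $M_\xi\rho(v)=\int_0^1\rho(v-t\xi)\,dt$, and put

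$$B=\Big(\prod_{\xi\in\Xi}M_\xi\Big)\rho,\qquad B_\xi=\Big(\prod_{\xi'\ne\xi}M_{\xi'}\Big)\rho.$$

These functions are smooth, nonnegative and compactly supported, and

$$\partial_\xi B(v)=B_\xi(v)-B_\xi(v-\xi),\qquad\sum_{z\in\Lambda}B_\xi(z)=1.\tag{8}$$

Define $D$ by

$$a\cdot D_1f(x)=-\sum_{z\in\Lambda}\partial_{\iota(a)}B(z)\,f(x+\pi z),\qquad a\in\mathbb R^p.$$

The sum is finite and linear in $a$. For $s\in S$, use (7) and (8) and shift the summation index:

$$s\cdot D_1f(x)=\sum_j\sum_{z\in\Lambda}\gamma_j\omega_jB_{\xi_{j,s}}(z)\,\frac{f(x+\pi z+\omega_js)-f(x+\pi z)}{\omega_j}.$$

The coefficients are nonnegative and sum to 1, so (6) holds. Taking $s=e_1,\dots,e_p$ and affine $f$ gives (2). □

3.3. **The criterion.** The converse starts from a restriction that every kink imposes on the weights.

**Lemma 4.** *Let Assumption 1 hold and let $D$ be valid. For every kink direction $\nu$ and every $t\in\mathbb R$,*

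$$\sum_{i:\ \nu\cdot u_i=t}w_i\in\mathbb R\nu.\tag{9}$$

*Proof.* Let $\phi_\Gamma$ denote the support function of a polytope $\Gamma$. If $\Gamma=\partial P(\beta)$, then $D_hP(\beta+hz)\to D_1\phi_\Gamma(z)$ as $h\to0$. By (3),

$$D_1\phi_\Gamma(z)\in\Gamma\quad\text{for all }z.\tag{10}$$

Property (10) passes to Hausdorff limits. We show that some limit of subdifferentials is a nondegenerate segment parallel to $\nu$.

Let $[a,b]$ be an edge of $\partial P(\beta)$ with $b-a=\nu$. Choose $v$ such that $[a,b]$ is the set of maximizers of $g\mapsto v\cdot g$ on $\partial P(\beta)$. Write $g_j=\nabla f_j(\beta)$, and call $j$ active at a point if $f_j=P$ there. Fix a small $\delta>0$ and consider the points

$$\beta+\varepsilon(v+t\nu),\qquad|t|\le\delta.$$

For small $\varepsilon>0$, first-order expansion shows that all indices active at these points have $g_j\in[a,b]$. At $t=-\delta$ they have $g_j=a$, and at $t=\delta$ they have $g_j=b$.

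The values of $t$ with an active $g_j=a$ form a nonempty closed set, and so do those with an active $g_j\ne a$. The two sets cover $[-\delta,\delta]$, so they meet. Choose such a $t$ for each $\varepsilon$, and let $\varepsilon\to0$ along a sequence on which the active set is constant. The subdifferentials converge to $\Gamma=[a,a+c\nu]$ with $c>0$.

Now $\phi_\Gamma(z)=a\cdot z+c(\nu\cdot z)_+$. By (2) and (10),

$$\sum_i(\tau+\nu\cdot u_i)_+\,w_i\in\mathbb R\nu\quad\text{for all }\tau\in\mathbb R.$$

The jump of the derivative at $\tau=-t$ is the sum in (9). □

A nonempty finite set $\mathcal M$ of directions is *irreducible* if it cannot be split into two nonempty parts whose spans meet only at 0. Let such a set span a space of dimension $q$. Choose a basis from $\mathcal M$, and write all members as vectors $\nu_l\in\mathbb R^q$ in this basis.

Join coordinate $i$ to a nonbasic member $\nu_l$ when $\nu_{li}\ne0$. This bipartite graph is connected, by irreducibility. Fix a spanning tree, and rescale the members, including the basis, so that $\nu_{li}=1$ on its edges. We call the resulting list a *normal form*, and we let $\mathbb K(\mathcal M)$ be the field generated by its entries.

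Normal forms are rigid in the following sense. Let $(\nu_l)$ and $(\nu_l')$ be normal forms, possibly complex, with the same basis positions and the same tree. Then, for every $q\times q$ matrix $T$,

$$T\nu_l\in\mathbb C\nu_l'\ \text{ for all }l\quad\Longrightarrow\quad T=0\ \text{ or }\ (\nu_l)=(\nu_l').\tag{11}$$

Indeed, the basic members force $T=\operatorname{diag}(\tau_i)$. Write $T\nu_l=c_l\nu_l'$. Each tree edge gives $\tau_i=c_l$, so all these numbers equal one constant $c$. Then $T=cI$ and $c\nu_l=c\nu_l'$, which proves (11).

By (11), $\mathbb K(\mathcal M)$ is the smallest field over which $\mathcal M$ can be written after a linear change of variables. For four directions in a plane, it is generated by their cross-ratio.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $P$ has a valid formula with $N$ nodes. Then:*

(i) *$P$ has finitely many kink directions.*

(ii) *If $\mathcal M$ is an irreducible set of kink directions spanning a space of dimension $q$, then $\mathbb K(\mathcal M)$ is a finite extension of $\mathbb Q$, and*
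$$N\ge q\,[\mathbb K(\mathcal M):\mathbb Q]+1.\tag{12}$$

(iii) *For given $p$ and $N$, only finitely many sets of kink directions are possible, up to linear changes of variables.*

*Proof.* Let $U$ be the matrix with rows $u_i^T$, and $W$ the matrix with columns $w_i$. A kink direction $\nu$ partitions $\{1,\dots,N\}$ according to the values $\nu\cdot u_i$. Let $R_\nu\subset\mathbb C^N$ be the space of vectors that are constant on the blocks. By (2) and (9),

$$WU=I,\qquad W\mathbf1=0,\qquad U\nu\in R_\nu,\qquad WR_\nu\subset\mathbb C\nu.\tag{13}$$

Thus $WR_\nu=\mathbb C\nu$, so the partition determines the direction. The number of kink directions is at most the number of partitions, which proves (i).

Let $(\nu_l)$ be a normal form of $\mathcal M$, with corresponding spaces $R_l$. Let $H$ be the $p\times q$ matrix of the rescaled basis, and $L$ a left inverse of $H$. After replacing $U$ by $UH$ and $W$ by $LW$, relations (13) hold for the vectors $\nu_l\in\mathbb R^q$ and the spaces $R_l$.

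Suppose now that $d$ distinct normal forms $(\nu_l^{(a)})$, $a=1,\dots,d$, have the same basis positions and tree. Suppose also that each satisfies (13) with some complex matrices $U_a,W_a$ and the *same* spaces $R_l$. Then

$$W_aU_b\,\nu_l^{(b)}\in W_aR_l\subset\mathbb C\nu_l^{(a)}.$$

By (11), $W_aU_b=0$ for $a\ne b$, while $W_aU_a=I$. So the $qd\times N$ matrix obtained by stacking the $W_a$ has rank $qd$. It annihilates $\mathbf1$, and hence

$$qd\le N-1.\tag{14}$$

Every embedding of the finitely generated field $\mathbb K(\mathcal M)$ into $\mathbb C$ extends to an automorphism of $\mathbb C$. Apply it entrywise to $U$, $W$ and the $\nu_l$. The spaces $R_l$ are unchanged, because they are defined by equalities between coordinates. So (13) is preserved.

Different embeddings give different normal forms. By (14), the field has at most $(N-1)/q$ embeddings. It therefore contains no transcendental element, and its degree is the number of embeddings. This proves (ii).

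For given $p$ and $N$, there are finitely many choices of $q$, partitions, basis positions and tree. By (14), each choice allows finitely many normal forms. Repeated splitting writes the set of kink directions as a union of at most $p$ irreducible sets with linearly independent spans. This proves (iii). □

We can now answer the question from the Introduction.

**Theorem 3.** *Let Assumption 1 hold. The penalty $P$ has a valid difference formula if and only if it has finitely many kink directions, and some invertible real matrix $A$ maps each of them to a multiple of a vector with algebraic coordinates.*

*Proof.* Suppose that a valid formula exists. By Theorem 2, the kink directions split into finitely many irreducible sets with independent spans, each with an algebraic normal form. Take the union of their rescaled bases and complete it to a basis of $\mathbb R^p$. The corresponding change of coordinates is the required $A$.

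Conversely, let $\mathcal N$ consist of the kink directions and the vectors $A^{-1}e_1,\dots,A^{-1}e_p$. Let $S$ contain a normal to each hyperplane spanned by members of $\mathcal N$. The directions $A^{-T}s$, $s\in S$, are algebraic. By Lemma 3 and a linear change of variables, some formula $D$ is monotone along all $s\in S$.

Let $\Gamma=\partial P(\beta)$ and $Z=\sum_{\nu\in\mathcal N}[-\nu,\nu]$. For $\varepsilon>0$, the polytope $\Gamma+\varepsilon Z$ is full-dimensional and has its edge directions in $\mathcal N$. So its facet normals lie in $\pm S$, and

$$\{g:s\cdot g\le\phi_\Gamma(s)\text{ for all }s\in\pm S\}\subset\Gamma+\varepsilon Z.$$

Letting $\varepsilon\to0$ shows that the set on the left equals $\Gamma$. By Lemma 2, $D$ is valid. □

Note that this formula depends only on $\mathcal N$. So a single formula serves for all penalties satisfying Assumption 1 whose kink directions are among $e_j$ and $e_i\pm e_j$. These include LASSO, Elastic Net, MASO and MASO-Ridge, with all values of their parameters.

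3.4. **Finite isometric liftings.** Let $E=(\mathbb R^p,\|\cdot\|)$ and let $M\subset E$ be finite. The Lipschitz-free space $\mathcal F(M)$ consists of the signed measures on $M$ of total mass zero. The norm of a measure is the least cost $\sum c_l\|x_l-x_l'\|$ of writing it as $\sum c_l(\delta_{x_l}-\delta_{x_l'})$ with $c_l>0$. The barycenter map $\mathcal F(M)\to E$ has norm at most 1. By [7], the barycenter map of the whole space $\mathcal F(E)$ always has a linear right inverse of norm 1.

**Corollary 1.** *The barycenter map $\mathcal F(M)\to E$ has a linear right inverse of norm 1 for some finite $M\subset E$ if and only if the unit ball of $E$ is a polytope whose vertex directions are algebraic after a linear change of variables.*

*Proof.* Linear right inverses correspond to difference formulas through $Ta=\sum_i(a\cdot w_i)\delta_{u_i}$.

If the ball is such a polytope, Lemma 3 gives a formula that is monotone along all vertices. Let $M$ contain the nodes and all points occurring in (6) at $x=0$. Then $\|Ts\|\le1$ for every vertex $s$, so $\|T\|=1$.

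Conversely, let $\|T\|=1$. Then $T$ is an isometry into the polyhedral space $\mathcal F(M)$, so the ball of $E$ is a polytope. For a vertex $s$, an optimal representation of $Ts$ has

$$\sum c_l\|x_l-x_l'\|=1,\qquad\sum c_l(x_l-x_l')=s.$$

Since $s$ is extreme, every nonzero $x_l-x_l'$ is a positive multiple of $s$. So the formula is monotone along $s$.

The subdifferentials of $\|\cdot\|$ are faces of the dual ball, and they are cut out by half-spaces whose normals are vertices of the ball. By Lemma 2, the formula is valid for $\|\cdot\|$. By Theorem 3, the edge directions of the dual ball are algebraic after a linear change. The same then holds for its facet normals, which are the vertex directions of the ball. □

## 4. Examples

The examples below are computed exactly, and no simulation is used.

**Example 1.** *We take a noiseless version of the second example in [4]: $p=8$, $\beta=0.85\cdot\mathbf1$, $y=X\beta$, and $X^TX=100\,C$ with $c_{ij}=0.5^{|i-j|}$. Let $\lambda=100$.*

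For parameters up to 400, the MASO estimate is $t\mathbf1$, with $r=200(0.85-t)C\mathbf1$. The entries of $C\mathbf1$ sum to $1281/64$, and the two largest sum to $45/8$. Zero is not a limit of stationary points, because there $\|r\|_\infty>\lambda$. So Theorem 1 determines the limit uniquely, as shown in Table 1.

| | $t$ | effective parameter | $(t\mathbf1-\beta)^TC(t\mathbf1-\beta)$ |
|---|---|---|---|
| MASO | 0.8250 | 100 | 0.0125 |
| Centered differences, $h\to0$ | 0.7611 | 355.8 | 0.1581 |

Table 1: The estimator and the limit of stationary points (Example 1)

**Example 2.** *We give an explicit valid formula for MASO with $p=3$.*

Let $s_1=(1,1,1)$, $s_2=(1,-1,-1)$, $s_3=(-1,1,-1)$ and $s_4=(-1,-1,1)$. Put $u_k=s_1+\dots+s_k$, so that $u_0=u_4=0$, and define

$$D_1f(x)=\tfrac14\sum_{k=1}^4\big(f(x+u_k)-f(x+u_{k-1})\big)s_k.$$

The four differences sum to zero, so $s_k\cdot D_1f(x)=f(x+u_k)-f(x+u_{k-1})$. By Lemma 2, this four-node formula is valid, although the six-node centered formula is not.

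If the nodes may depend on $\beta$, then $p+1$ of them suffice for MASO in every dimension. Let $\sigma_j=\pm1$ be the sign of $\beta_j$, with $\sigma_j=1$ at zero. Put $u_j=\sigma_1e_1+\dots+\sigma_je_j$ and

$$g_j=\frac{\sigma_j}h\big(\|\beta+hu_j\|_\infty-\|\beta+hu_{j-1}\|_\infty\big).$$

The increments are nonnegative, sum to $h$, and vanish unless $|\beta_j|>\|\beta\|_\infty-h$. Hence $\|g\|_1=1$ and $g\cdot\beta\ge\|\beta\|_\infty-h$, which gives (3).

**Example 3.** *Let $p\ge3$, $1<\kappa<p$ and $P(\beta)=\max\{\|\beta\|_\infty,\|\beta\|_1/\kappa\}$. The unit ball is the intersection of a MASO region and a LASSO region.*

If $\kappa$ is algebraic, then so are all kink directions, and a valid formula exists.

For the converse, put $t=\kappa-1$ and take any $s\in\{\pm1\}^p$. At the point with $\beta_j=s_j$ and $\beta_i=s_it/(p-1)$ for $i\ne j$, exactly two linear pieces are active. So $s-\kappa s_je_j$ is a kink direction.

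In the basis $e_1,\ e_2,\ e_3+\dots+e_p$, these directions include the four vectors $(\pm t,\pm1,1)$ and the vector $(1,t,1)$. Dividing the first coordinate by $t$ turns them into the rational projective frame $(\pm1,\pm1,1)$ and the vector $(1/t,t,1)$. This set is irreducible, and its field is $\mathbb Q(\kappa)$. By Theorem 2, a valid formula requires $\kappa$ to be algebraic, and it has at least $3\deg\kappa+1$ nodes.

The obstruction already occurs in the plane. For $\kappa\ne0,1$, the penalty $|\beta_1|+|\beta_2|+|\beta_1-\beta_2|+|\beta_1-\kappa\beta_2|$ has field $\mathbb Q(\kappa)$. So it too has a valid formula exactly when $\kappa$ is algebraic.

**Example 4.** *Let $t_1,t_2>0$ and $P(\beta)=\max\{\|\beta\|_2^2/t_1,\ \|\beta\|_\infty/t_2\}$. The set $\{P\le1\}$ is the MASO-Ridge constraint region of [4].*

Near the point $(t_1/t_2)e_1$, the penalty has a kink along the sphere $\|\beta\|_2^2/t_1=\beta_1/t_2$. Its normals give infinitely many kink directions. So this penalty has no valid formula, although the additive MASO-Ridge penalty has one.

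**Example 5.** *Let $p=2$, let $m\ge5$ be prime, and put $u_i=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$. Let $P(\beta)=\sum_{i=1}^m|u_i\cdot\beta|$, whose unit ball is a regular $2m$-gon.*

The kink directions are the $u_i$. Four consecutive ones have cross-ratio $4\cos^2(2\pi/m)$, which has degree $(m-1)/2$. By (12), every valid formula has at least $m$ nodes.

Now take the nodes $u_i$ with weights $2u_i/m$. Let $s$ be a unit vector orthogonal to one of the nodes. The reflection $u\mapsto u-2(s\cdot u)s$ permutes the nodes, and pairing the reflected nodes gives (6). By Lemma 2 the formula is valid. So the least number of nodes is exactly $m$, and (12) is attained for fields of arbitrarily large degree.

## 5. Conclusions

We determined which max-type penalties allow a full-rank regularized least-square estimator to be recovered by a fixed linear difference formula. The kink directions must be finite in number and algebraic up to a linear change of variables, and these conditions are sufficient. MASO satisfies them. With three or more regressors, however, centered differences can converge to a MASO estimate with a larger regularization parameter.

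The formulas of Lemma 3 are large, and their purpose is to prove existence. In practice, exact subgradients or the sign-adapted differences of Example 2 are preferable. Future work might consider penalties outside Assumption 1, and the smallest error attainable with $N$ nodes when no valid formula exists.
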